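# A sharp log log threshold for Bregman's entropy method with the closed-form step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-form version of Bregman's method replaces each projection by one relaxed Newton step. We ask how small a constant relaxation parameter must be for the cyclic method to maximize Shannon's entropy on every consistent nonnegative linear problem, from every starting point. Suppose that each column of the matrix has at most $r$ nonzero entries, and that the nonzero entries of each row differ by a factor of at most $\rho$. For fixed $\rho$ and $r\to\infty$, the threshold is
$$\frac{\ln\ln r+1-\ln\rho+o(1)}{r\rho}.$$
Below it the method converges, for equalities and inequalities. For every parameter between it and 1, the method cycles on some system with a positive solution. For zero-one matrices, the unrelaxed method always converges when $r=2$, which includes matrix scaling, and it can cycle when $r=4$.

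## 1 Introduction

In this paper, we determine how much underrelaxation the closed-form step in Bregman's method [1] needs in the case of Shannon's entropy.

A Bregman projection onto a hyperplane requires the root of a nonlinear equation. MART avoids this computation by a secant approximation [2]. Katsekpor [8, Chapter 4] linearized the equation instead, and obtained a closed-form step for Bregman functions with separated variables. He conjectured that the resulting Algorithms 4.1.1 and 4.1.2 of [8] converge for all relaxation parameters in $(0,1]$ that are bounded away from zero, as underrelaxed exact projections do [3]. But the linearized step can cross the hyperplane, so the theory in [3] does not apply to it.

In the dual variables, this is the one-step SOR-Newton method [10]. The global convergence results that we know of are of two kinds. In the first, the relaxation parameter is bounded in terms of the variation of the second derivatives over a level set. This is the approach of Schechter [12], and of [7] for the full Newton method. For the entropy, such bounds deteriorate as the starting point moves away from the solution. In the second, the step itself is changed, by transforming the objective [6], by a line search [4], or by adaptive damping [13].

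We keep the step unchanged. We show that there are parameters which work for all right-hand sides, starting points and problem sizes, and we find the largest one up to its second asymptotic term. The conjecture of [8] turns out to be false for every constant parameter if the matrix is unrestricted. For the entropy with cyclic control and a constant parameter, it is true below the threshold.

### 1.1 The problem

Let $A=(a^i_j)$ be a nonnegative $m\times n$ matrix with nonzero rows $a^i$. Let $b\in\mathbb R^m_{++}$, $p\in\mathbb R^n_{++}$ and $E\subseteq\{1,\dots,m\}$. We consider
$$\min_{x\in C}\ K(x,p):=\sum_{j=1}^n\Big(x_j\ln\frac{x_j}{p_j}-x_j+p_j\Big),\tag{1.1}$$
where
$$C=\{x\ge0\mid \langle a^i,x\rangle=b_i\text{ for }i\in E,\ \ \langle a^i,x\rangle\le b_i\text{ for }i\notin E\}.$$
We assume that $C\neq\emptyset$, so that (1.1) has a unique solution. The choice $p_j=1/e$ gives the maximization of Shannon's entropy.

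**Algorithm 1.1. Underrelaxed entropy algorithm with the closed-form step**

(i) **Initialization** Fix $\alpha\in(0,1]$ and $z^0\in\mathbb R^m$ with $z_i^0\ge0$ for $i\notin E$. Set $x^0_j=p_j\exp(-(A^Tz^0)_j)$.

(ii) **Iterative Step** For $i=i(k)=(k\bmod m)+1$, compute
$$s_k=\langle a^i,x^k\rangle,\qquad q_k=\sum_j(a^i_j)^2x^k_j,\qquad \theta_k=\alpha\,\frac{b_i-s_k}{q_k}.$$
Let $c_k=\theta_k$ if $i\in E$ and $c_k=\min(z^k_i,\theta_k)$ otherwise. Set
$$x^{k+1}_j=x^k_j\exp(c_ka^i_j),\qquad z^{k+1}=z^k-c_ke^i,$$
where $e^i$ is the $i$th unit vector. ♢

We call $c_k$ the *step parameter*, and one pass through the $m$ rows a *sweep*. The algorithm *cycles* if $\{x^k\}$ is periodic and not constant.

**Definition 1.2.** Let $r\ge2$ be an integer and $\rho\ge1$. The matrix $A$ is of *type* $(r,\rho)$ if each column has at most $r$ nonzero entries and, in each row, the largest entry is at most $\rho$ times the smallest nonzero entry. A parameter $\alpha$ is *safe* for $(r,\rho)$ if Algorithm 1.1 converges to the solution of every problem (1.1) with a matrix of this type, from every initialization. ♢

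Zero-one matrices have $\rho=1$. Fitting $r$ margins of a contingency table is a problem of type $(r,1)$, and matrix scaling is of type $(2,1)$.

### 1.2 The main theorem

For $\epsilon\ge0$, put
$$\alpha_\epsilon(r,\rho)=\frac{\ln\ln r+1-\ln\rho+\epsilon}{r\rho}.$$

**Theorem 1.3.**

*(i) For all $r\ge2$ and $\rho\ge1$, every $\alpha$ with $0<\alpha\le\alpha_0(r,\rho)$ is safe for $(r,\rho)$.*

*(ii) Fix $\rho\ge1$ and $\epsilon>0$. For all large $r$ and every $\alpha\in[\alpha_\epsilon(r,\rho),1]$, there are a system of equations of type $(r,\rho)$ with a positive solution, and a positive starting point $x^0=p$, for which the algorithm cycles.*

*(iii) Fix $\epsilon>0$. For all large $r$, there are a zero-one system of type $(r,1)$ with a positive solution, and an open interval of parameters below $\alpha_\epsilon(r,1)$, for which convergence fails on a nonempty open set of starting points.*

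*(iv) Every $\alpha\in(0,2/r]$ is safe for $(r,1)$. In particular, $\alpha=1$ is safe for $(2,1)$. It is not safe for $(4,1)$.*

Both directions rest on the Ricker map
$$F_\tau(v)=ve^{\tau-v},$$
whose cycles are familiar in population dynamics [9, 11]. Its maximum is $F_\tau(1)=e^{\tau-1}$. In Section 2 this maximum, with $\tau\approx\alpha r\rho$, bounds the exponents $c_ka^i_j$. The dual objective decreases as long as these exponents stay below about $\ln(1/\alpha)$, and this accounts for the double logarithm. In Section 3 we construct consistent systems in which slightly larger exponents recur forever.

## 2 Convergence of the underrelaxed algorithm

In this section $A$ is of type $(r,\rho)$. We write
$$v_k=\frac{\alpha b_{i(k)}}{s_k},\qquad T=\alpha\big(1+(r-1)\rho\big),\qquad V=\begin{cases}T&\text{if }T\le1,\\ e^{T-1}&\text{if }T\ge1.\end{cases}$$
Then $\alpha\le T\le V\le e^{T-1}$. We also use the increasing function
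$$\psi(t)=\frac{e^t-1-t}{t^2}=\int_0^1(1-s)e^{st}\,ds.$$
By induction, $z_i^k\ge0$ for $i\notin E$. Hence $c_k$ always lies between $0$ and $\theta_k$.

### 2.1 Preliminary results

The first lemma compares two consecutive visits to a row, whatever the other rows do in between.

**Lemma 2.1.** *Let $i=i(k)$.*

*(a) For every $j$, we have $-\alpha\rho\le c_ka^i_j\le\rho\max(v_k-\alpha,0)$.*

*(b) If $c_k=\theta_k$, then $v_{k+m}\le F_T(v_k)$.*

*Proof.* (a) Since $a^i_j\le\rho a^i_l$ whenever $a^i_l>0$, we have $0\le a^i_js_k/q_k\le\rho$. The claim follows from $\theta_ka^i_j=(v_k-\alpha)a^i_js_k/q_k$.

(b) Jensen's inequality with the weights $a^i_jx^k_j/s_k$ gives
$$\langle a^i,x^{k+1}\rangle\ge s_k\exp(\theta_kq_k/s_k)=s_ke^{v_k-\alpha}.$$
Before the next visit to row $i$, a component $x_j$ with $a^i_j>0$ is changed by at most $r-1$ other rows. By (a), each of them multiplies it by at least $e^{-\alpha\rho}$. Therefore $s_{k+m}\ge s_ke^{v_k-T}$. □

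The next lemma gives an eventual bound on the exponents that is independent of the data and of the starting point.

**Lemma 2.2.** *Let $V'>V$. Then $c_ka^{i(k)}_j\le\rho(V'-\alpha)$ for all $j$ and all large $k$.*

*Proof.* Fix a row $i$. Call a visit $k$ to this row *good* if $v_k\le V'$, or if $i\notin E$ and $z^k_i=0$. The required bound holds at a good visit, by Lemma 2.1(a) in the first case and because $c_k\le0$ in the second. Note also that if $c_k\ne\theta_k$, then $i\notin E$ and $z^{k+m}_i=0$, so the next visit is good.

Suppose that $k$ is good and $c_k=\theta_k$. Then $v_k\le V'$, since in the second case $\theta_k\le0$, which means $v_k\le\alpha$. Now $F_T(v)\le V$ for $0\le v\le T$, and $F_T(v)\le v$ for $v\ge T$. By Lemma 2.1(b), $v_{k+m}\le V'$. Thus all visits after a good one are good.

If no visit were good, every visit would have $c_k=\theta_k$ and $v_k>V'$. Then $v_{k+m}\le e^{T-V'}v_k$ with $T<V'$, so $v_k\to0$ along the visits. This is a contradiction. □

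### 2.2 Convergence results

**Theorem 2.3.** *The parameter $\alpha$ is safe for $(r,\rho)$ if*
$$\alpha\,\psi\big(\rho(V-\alpha)\big)<1.\tag{2.1}$$

We first show that the dual objective
$$\Phi_k=\sum_j(x^k_j-p_j)+\langle b,z^k\rangle$$
eventually decreases. The proof is then completed along the lines of Bregman's argument [1, 3]. Since $x^k_j=p_j\exp(-(A^Tz^k)_j)$, every $y\ge0$ satisfies
$$K(y,x^k)=K(y,p)+\Phi_k+\langle z^k,Ay-b\rangle.\tag{2.2}$$
In particular,
$$0\le K(y,x^k)\le K(y,p)+\Phi_k\qquad\text{for }y\in C.\tag{2.3}$$

**Proposition 2.4.** *If (2.1) holds, then $\{\Phi_k\}$ has a finite limit $\Phi_\infty$, the sequence $\{x^k\}$ is bounded, $c_k^2q_k\to0$ and $x^{k+1}-x^k\to0$.*

*Proof.* Choose $V'>V$ such that $w=\rho(V'-\alpha)$ satisfies $\delta:=1/\alpha-\psi(w)>0$. With $i=i(k)$, we have $c_k(b_i-s_k)=c_k\theta_kq_k/\alpha\ge c_k^2q_k/\alpha$. Hence, by Lemma 2.2, for large $k$,
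$$\Phi_k-\Phi_{k+1}=c_k(b_i-s_k)-c_k^2\sum_j(a^i_j)^2x^k_j\,\psi(c_ka^i_j)\ \ge\ \delta c_k^2q_k.$$
By (2.3), $\{\Phi_k\}$ is bounded below. So it converges, and $c_k^2q_k\to0$. Again by (2.3), $K(y,x^k)$ is bounded for a fixed $y\in C$, and therefore $\{x^k\}$ is bounded. Finally, for large $k$,
$$|x^{k+1}_j-x^k_j|\le e^w x^k_j|c_k|a^i_j\le e^w\big(x^k_j\,c_k^2q_k\big)^{1/2}\to0.\qquad\square$$

*Proof of Theorem 2.3.* Let $x^{k_l}\to x^*$, and suppose that $\langle a^i,x^*\rangle\ne b_i$ for some $i$. Let $k=k(l)$ be the last visit to row $i$ before $k_l$. Since $k_l-k\le m$, Proposition 2.4 gives $s_k\to\langle a^i,x^*\rangle$ and $c_kq_k\to0$. But $\theta_kq_k=\alpha(b_i-s_k)$ has a nonzero limit. So $c_k\neq\theta_k$ for large $l$.

This means that $i\notin E$, $\theta_k>0$ and $z^{k_l}_i=0$. In particular, $\langle a^i,x^*\rangle<b_i$. It follows that $x^*\in C$ and that $\langle z^{k_l},Ax^*-b\rangle=0$ for large $l$.

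Since $K(x^*,x^{k_l})\to0$, (2.2) gives $K(x^*,p)=-\Phi_\infty$. By (2.3), $-\Phi_\infty\le K(y,p)$ for every $y\in C$. Thus every limit point of the bounded sequence $\{x^k\}$ is the unique solution of (1.1). □

**Corollary 2.5.** *A positive $\alpha$ is safe for $(r,\rho)$ in each of the following cases:*

*(a) $\alpha\le\alpha_0(r,\rho)$;*

*(b) $\rho\ge\ln r$ and $\alpha\le(\ln r)/(r\rho^2)$;*

*(c) $\rho=1$ and $\alpha\le2/r$.*

*Proof.* We have $T\le\alpha r\rho$. In case (a), $\rho V\le\rho e^{T-1}\le\ln r$. In case (b), $T\le1$ and $\rho V=\rho T\le\ln r$. In both cases $\alpha\le(\ln r)/r$, where for (a) we use $1+\ln t\le t$. The left side of (2.1) is therefore at most
$$\frac{\ln r}{r}\,\psi(\ln r)=\frac{r-1-\ln r}{r\ln r}<1.$$

For (c), observe that $V-\alpha$ is nondecreasing in $\alpha$. So it suffices to check $\alpha=2/r$, for which $V=e$. The left side of (2.1) is $\psi(e-1)<0.97$ for $r=2$, and $\frac23\psi(e-\frac23)<0.76$ for $r=3$. For $r\ge4$ it is at most $\frac12\psi(e)<0.78$. □

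**Remark 2.6.** The same proofs apply to an almost cyclic control in which every row occurs among any $r$ consecutive steps. No assumption on the columns is then needed, since at most $r-1$ steps separate two visits to a row.

## 3 Analysis of periodic sequences

In this section all the constraints are equations. The examples consist of many short rows and a repeated long row, which is a positive combination of them. While some unknown is very large, the long rows reduce the other unknowns at nearly the greatest rate allowed by Lemma 2.1(a). A short row then finds its left side far too small and overcorrects. This produces the next very large unknown.

### 3.1 Zero-one matrices

Let $S(n,r)$ be the system
$$x_1=1,\ \dots,\ x_n=1,\quad\text{followed by } r-1\text{ copies of}\quad x_1+\dots+x_n=n.$$
It is of type $(r,1)$, and every positive vector is an admissible starting point.

We change variables to $v_j=\alpha/x_j$, taken at the beginning of a sweep. The $j$th short row multiplies $x_j$ by $e^{v_j-\alpha}$. The $i$th long row multiplies all the unknowns by $e^{\alpha(u_i-1)}$, where
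$$u_1=\frac{n}{\alpha\sum_j e^{v_j-\alpha}/v_j},\qquad u_{i+1}=u_ie^{\alpha(1-u_i)}.\tag{3.1}$$
Therefore a sweep is the map
$$v_j\mapsto F_{\alpha r-\Delta(v)}(v_j),\qquad \Delta(v)=\alpha(u_1+\dots+u_{r-1})>0.\tag{3.2}$$

**Lemma 3.1.** *Suppose that the positive numbers $v_1,\dots,v_n$ are not all equal, that $F_\tau(v_j)=v_{j+1}$ with indices modulo $n$, and that $\alpha r-\Delta(v)=\tau$. Then the algorithm cycles on $S(n,r)$ from $x^0_j=\alpha/v_j$.*

*Proof.* The function $\Delta$ is symmetric in its arguments. So by (3.2), every sweep shifts the components of $v$ cyclically. □

**Proposition 3.2.** *(a) For each $\bar\alpha\in(0,1]$ there is an $r_1$ such that, for $r\ge r_1$ and $\alpha\in[\bar\alpha,1]$, the algorithm cycles on $S(2,r)$ from some starting point.*

*(b) For $\alpha=1$, it cycles on $S(2,4)$ from some starting point.*

*Proof.* For $t>0$, put
$$v_1=\frac{2t}{e^t-1},\qquad v_2=e^tv_1,\qquad\tau=t\coth\frac t2>2.$$
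Then $\tau-v_1=t=v_2-\tau$, so $F_\tau$ interchanges $v_1$ and $v_2$. From (3.1),
$$u_1=\frac{2t\,e^{\alpha-\tau}}{\alpha\sinh t},\qquad \alpha r-\Delta=\alpha+\ln\frac{u_r}{u_1}.\tag{3.3}$$
The continuous function $G(t)=\alpha r-\Delta-\tau$ is negative for large $t$. By Lemma 3.1, it is enough to find a $t$ with $G(t)>0$.

(a) Fix $t$ with $2t/(\bar\alpha\sinh t)<\frac12$, and let $r\ge2\tau/\bar\alpha$. Then $u_1<\frac12$. The map $u\mapsto ue^{\alpha(1-u)}$ is increasing on $[0,1]$ and fixes $1$, so $u_1\le u_2\le\dots\le1$. If $u_r\ge\frac12$, then $u_r/u_1>e^{\tau-\alpha}$, and (3.3) gives $G(t)>0$. Otherwise $\Delta<\alpha r/2$, and again $G(t)>0$.

(b) Take $t=3$. Then $\tau=3.314\ldots$ and $u_1=0.0591\ldots$. Hence $\Delta\le u_1(1+e+e^2)<0.67$, and $G(3)>4-0.67-3.32>0$. □

**Remark 3.3.** The repetition of a row in $S(n,r)$ is not essential. Consider an $n\times2\times\dots\times2$ table with $r$ indices. Prescribe its one-way margins to be $1$ for the first index and $n/2$ for the others. Start from the table whose entries with first index $j$ equal $x_j^0/2^{r-1}$. The two equations of each later margin have disjoint supports, and together they reproduce one step on the long row. So the unrelaxed algorithm cycles on a $2\times2\times2\times2$ table with uniform margins.

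Multiplying $b$ and $x^0$ by the same constant multiplies all the iterates by it. For a small constant, these starting points have the form $x^0_j=\exp(-1-(A^Tz^0)_j)$ with $z^0\ge0$, as required in [8]. Thus Proposition 3.2 contradicts the conjecture of [8] for every constant $\alpha\in(0,1]$.

Next we show that attracting cycles occur close to the threshold.

**Proposition 3.4.** *Let $0<\epsilon<1$. For all large $r$, there are an $n$ and an open interval of parameters below $\alpha_\epsilon(r,1)$ for which the algorithm fails to converge on $S(n,r)$ from a nonempty open set of starting points.*

*Proof.* Put $\tau_0=1+\ln\ln r+\epsilon/2$ and $n=\lfloor e^{\tau_0-1}/\tau_0\rfloor$, and let $|\tau-\tau_0|\le\epsilon/4$. The map $F_\tau$ increases from $0$ to $e^{\tau-1}$ on $[0,1]$. So we may define, continuously in $\tau$,
$$v_n=1,\qquad v_1=e^{\tau-1},\qquad v_j\in(0,1)\text{ with }F_\tau(v_j)=v_{j+1}\quad(j=n-1,\dots,2).$$
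For $2\le j<n$ we have $v_j\le e^{1-\tau}v_{j+1}$, and hence $v_2+\dots+v_n\le2$. Multiplying the ratios $F_\tau(v_j)/v_{j+1}$ around the cycle gives
$$F_\tau(v_1)=v_2\exp\Big(n\tau-\sum_jv_j\Big).$$
At $\tau=\tau_0\pm\epsilon/4$, the quotient $\sum_jv_j/(n\tau)$ tends to $e^{\pm\epsilon/4}$ as $r\to\infty$. We can therefore fix $\tau$ so that $F_\tau(v_1)=v_2$. Note that $e^{\epsilon/4}\ln r\le v_1\le e\ln r$ and $n\le e\ln r$.

For $\tau\le\alpha r\le\tau+\epsilon/4$, (3.1) gives
$$\Delta\le\alpha r\,e^{\alpha(r-1)}u_1\le r\,n\,v_1e^{\alpha r-v_1}=O\big((\ln r)^3\,r^{1-e^{\epsilon/4}}\big).\tag{3.4}$$
By the intermediate value theorem, $\alpha r-\Delta=\tau$ for some $\alpha$ in the interior of this range. This $\alpha$ is less than $\alpha_\epsilon(r,1)$, and Lemma 3.1 applies.

It remains to prove that the cycle attracts. In the variables $\ln v_j$, the Jacobian of (3.2) is
$$\operatorname{diag}(1-v_j)-\mathbf 1(\nabla\Delta)^T.$$
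From (3.1), $\|\nabla\ln u_1\|_1\le\max_j|v_j-1|\le v_1$ and $\nabla\ln u_{i+1}=(1-\alpha u_i)\nabla\ln u_i$, where $0<\alpha u_i\le\Delta<1$. So, at each point of the cycle, the second term of the Jacobian has norm at most $v_1\Delta$ as an operator on $(\mathbb R^n,\|\cdot\|_\infty)$.

In $n$ sweeps, each component takes each of the values $v_1,\dots,v_n$ once. Since $v_n=1$, the product of the $n$ diagonal terms is zero. Since $0\le1-v_j\le1$ for $j\ge2$, any shorter product of consecutive diagonal terms has norm at most $v_1$. Expanding the Jacobian of $n$ sweeps, we find that its norm is at most
$$\sum_{k=1}^n\binom nk(v_1\Delta)^kv_1^{k+1}=v_1\big((1+v_1^2\Delta)^n-1\big).$$
This tends to zero by (3.4). So the map of $n$ sweeps contracts a small closed ball about our point into its interior, and it continues to do so for nearby $\alpha$. We may take the ball to exclude the solution. Every sequence started in it then approaches a nonconstant periodic sequence. □

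### 3.2 General nonnegative matrices

The number $\rho$ enters Lemma 2.1(a) twice, once in the rate of decrease and once in the size of an increase. The next proposition shows that a single orbit can nearly attain both bounds. We prescribe the step parameters first, and then choose the right-hand sides so that the algorithm reproduces them.

**Proposition 3.5.** *Fix $\rho\ge1$ and $\epsilon>0$. For every sufficiently small $\alpha>0$, there is a system of $m$ equations, of type $(m,\rho)$ and with a positive solution, such that*
$$\alpha\rho m\le\ln\ln(1/\alpha)+1-\ln\rho+3\epsilon\tag{3.5}$$
*and the algorithm cycles from some positive starting point $x^0=p$.*

*Proof.* Let $\Lambda=\ln(1/\alpha)$. All limits are taken as $\alpha\to0$, and implied constants depend only on $\rho$ and $\epsilon$. Choose positive integers $h$ and $P$ such that, with $T:=\alpha\rho h$ throughout this proof,
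$$T=1+\ln(\Lambda/\rho)+2\epsilon+o(1),\qquad PT=(e^\epsilon+o(1))\Lambda/\rho.$$
Then $T\to\infty$, $P\to\infty$ and
$$PTe^{1-T}\to e^{-\epsilon}<1.\tag{3.6}$$

**Step 1. The system.** Put
$$N=\lfloor\rho^2\rfloor,\quad M=\lfloor\rho^2P\rfloor,\quad\sigma=\frac M{\rho P},\quad P_1=\dots=P_N=P,\quad P_0=M-NP<P.$$
Then $\sigma\to\rho$, and $1\le\sigma\le\rho$ for small $\alpha$. If $\rho^2$ is an integer, then $P_0=0$ and we let $L=\{1,\dots,N\}$. In that case all statements about $l=0$ are to be omitted. Otherwise $P_0\to\infty$ and we let $L=\{0,1,\dots,N\}$.

A *cell* has the unknowns $x,y_1,\dots,y_N$ and the short rows
$$x+\sigma y_l=b_l\qquad(l\in L),$$
with the convention $y_0=0$. The numbers $b_l$ will be chosen in Step 3. The system consists of $M$ cells with separate unknowns and the same $b_l$, followed by $h$ copies of the long row
$$X+Y/\rho=B:=\sum_{l\in L}P_lb_l.$$
Here $X$ is the sum of the unknowns $x$ of all the cells, and $Y$ is the sum of all the unknowns $y_l$. The long row is the sum of all the short rows with the weights $P_l/M$. The system is of type $(m,\rho)$ with $m=h+O(\Lambda)$. So $\alpha\rho m=T+o(1)$, and (3.5) holds.

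A step on row $l$ with parameter $c$ multiplies $x$ by $e^c$ and $y_l$ by $e^{\sigma c}$. If the parameters of the $h$ long steps add up to $-\tau$, these steps multiply every $x$ by $e^{-\tau}$ and every $y_l$ by $e^{-\tau/\rho}$.

**Step 2. Prescribed trajectories.** Let $\eta=T^{-1/2}$. A *plan* consists of numbers $\tau$ and $c_{l,d}$, for $l\in L$ and $1\le d<M$, such that
$$T-\frac\eta M\le\tau\le T,\qquad-\alpha\le c_{l,1}\le1,\qquad|c_{l,d}|\le\frac\eta M\quad(d\ge2).\tag{3.7}$$
The plans form a compact convex set, and the estimates below are uniform on it. Given a plan, put
$$c_{l,0}=P_l\tau-\sum_{d\ge1}c_{l,d}=P_lT+O(1)>0.$$

Let $k_l=(l-1)P$ for $l\ge1$, and $k_0=NP+2$. The distances modulo $M$ between distinct $k_l$ tend to infinity. We move a single cell as follows. In sweep $k$, row $l$ uses the parameter $c_{l,d}$ with $d=(k_l-k)\bmod M$. We call this step $(l,d)$. After the short rows, $x$ is multiplied by $e^{-\tau}$ and each $y_l$ by $e^{-\tau/\rho}$.

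Since $\sum_lP_l=M$ and $\sigma P=M/\rho$, this trajectory repeats after $M$ sweeps. We normalize it by taking $x=1$ at the beginning of sweep $0$, and $y_l=e^{-T}$ just before step $(l,0)$ for $l\geq 1$.

Define the $M$-periodic function $g$ by $g(0)=0$ and
$$g(k+1)=\begin{cases}g(k)-1+P_l&\text{if }k\equiv k_l \pmod M,\\ g(k)-1&\text{otherwise.}\end{cases}$$
Then $g(k_l)=0$ for $l\ge1$, $g(k_0-1)=-1$ and $g(k_0)=-2$. At all other points $0\le g<P$.

By (3.7), $\ln x=Tg(k)+O(1)$ at the beginning of sweep $k$. This remains true during the short rows of that sweep until a step $(l,0)$ occurs, and such a step increases $x$. At all times $\ln x\le PT+O(1)$. Also, just before step $(l,d)$ with $l\ge1$,
$$\ln y_l=-T+dT/\rho+O(1).\tag{3.8}$$

Let $s_{l,d}=x+\sigma y_l$ and $q_{l,d}=x+\sigma^2y_l\ge s_{l,d}$, both evaluated just before step $(l,d)$. For $d=0$ we have
$$q_{l,0}=(1+o(1))\,x=\begin{cases}e^{O(1)}&\text{if }l\ge1,\\ e^{-2T+O(1)}&\text{if }l=0.\end{cases}\tag{3.9}$$
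We claim that
$$\frac{q_{l,0}}{q_{l,1}}\le(1+o(1))e^{1-T},\qquad\frac{q_{l,0}}{q_{l,d}}=O(e^{-2T})\quad(d\ge2).\tag{3.10}$$

Between steps $(l,1)$ and $(l,0)$, each other row $l'$ makes one step $(l',d')$, and $d'\ge2$. So from just before $(l,1)$ to just before $(l,0)$, the unknown $x$ is multiplied by $\exp(c_{l,1}-\tau+o(1))\le e^{1-T+o(1)}$. With (3.9), this gives the first estimate.

For the second estimate there are three cases. If $l\ge1$ and $2\le d\le3\rho$, then $g(k_l-d)=d$, so $q_{l,d}\ge x\ge e^{2T-O(1)}$. If $l\ge1$ and $d>3\rho$, then (3.8) gives $q_{l,d}\ge y_l\ge e^{2T-O(1)}$. If $l=0$, then $g(k_0-d)\ge0$, so $q_{0,d}\ge e^{-O(1)}$. This proves (3.10).

**Step 3. The short rows.** Define $b_l>0$ by
$$\alpha b_l=c_{l,0}\,q_{l,0}+\alpha s_{l,0}.$$
With this choice, the formula of Algorithm 1.1 returns exactly $c_{l,0}$ at step $(l,0)$. At step $(l,d)$ with $d\ge1$ it returns
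$$c'_{l,d}=\alpha\,\frac{b_l-s_{l,d}}{q_{l,d}},\qquad\text{where}\qquad-\alpha\le c'_{l,d}\le(c_{l,0}+\alpha)\frac{q_{l,0}}{q_{l,d}}.$$
By (3.6) and (3.10), $c'_{l,1}\le e^{-\epsilon}+o(1)<1$. For $d\ge2$,
$$M|c'_{l,d}|\le\alpha M+O(P^2Te^{-2T})=O(1/T)=o(\eta).$$
Hence the numbers $c'_{l,d}$ satisfy the bounds in (3.7).

By (3.9), $b_0/b_l=O(e^{-2T})$ for $l\ge1$. So a cell has the positive solution $x=b_0$, $y_l=(b_l-x)/\sigma$. If $0\notin L$, any small positive $x$ serves instead. Thus the whole system has a positive solution.

**Step 4. The long rows.** For $j=0,\dots,M-1$, put cell $j$ in the state that the prescribed trajectory has after the short rows of sweep $j$. Apply the $h$ long steps of Algorithm 1.1, and let $-\tau'$ be the sum of their parameters.

Before these steps, cell $0$ has just made step $(1,0)$, so its unknown $y_1$ equals $\exp(\sigma c_{1,0}-T)$. Therefore
$$\ln Y\ge(e^\epsilon+o(1))\Lambda,\qquad\ln X\le(e^\epsilon/\rho+o(1))\Lambda,\qquad\ln B\le(1+o(1))\Lambda.$$
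Hence $B+(\rho-1)X\le\alpha^{2\kappa}Y$ for some fixed $\kappa>0$. When $\rho=1$, the term in $X$ is absent.

The parameter $c$ of a long step satisfies, with the current values of $X$ and $Y$,
$$c+\alpha\rho=\alpha\,\frac{B-X-Y/\rho}{X+Y/\rho^2}+\alpha\rho=\alpha\,\frac{B+(\rho-1)X}{X+Y/\rho^2}.$$
Suppose that the earlier long steps had parameters in $[-\alpha\rho,0]$. Then $X$ has not increased, and $Y$ is at least $e^{-T}$ times its initial value. So
$$0<c+\alpha\rho\le\alpha\rho^2e^T\alpha^{2\kappa}\le\alpha\rho\,\alpha^\kappa.$$
By induction this holds for all $h$ steps. Thus $T(1-\alpha^\kappa)\le\tau'\le T$, and $\tau'$ satisfies the bounds in (3.7).

**Step 5. The fixed point.** The map $(\tau,c_{l,d})\mapsto(\tau',c'_{l,d})$ is continuous, and by Steps 3 and 4 it sends plans to plans. By Brouwer's theorem it has a fixed point.

Take the right-hand sides $b_l$ of that plan, and start cell $j$ in the state that the prescribed trajectory has at the beginning of sweep $j$. Use this point as $p$, with $z^0=0$. The algorithm then makes exactly the prescribed short steps, and its long steps add up to $-\tau$. So one sweep shifts the states of the $M$ cells cyclically. Since $X$ and $Y$ are symmetric in the cells, every later sweep does the same. The sequence is periodic, and it is not constant because $c_{1,0}>0$. □

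### 3.3 Proof of the main theorem

*Proof of Theorem 1.3.* Part (i) is Corollary 2.5(a), and part (iii) follows from Proposition 3.4. Part (iv) follows from Corollary 2.5(c) and Proposition 3.2(b).

For (ii), apply Proposition 3.5 with $\epsilon/3$ in place of $\epsilon$, and let $\bar\alpha\in(0,1]$ be such that it holds for all $\alpha<\bar\alpha$. Take $r$ so large that $\alpha_\epsilon(r,\rho)\ge1/r$ and $r\ge r_1$, where $r_1$ is given by Proposition 3.2(a). That proposition covers $\alpha\in[\bar\alpha,1]$, because a matrix of type $(r,1)$ is also of type $(r,\rho)$.

If $\alpha_\epsilon(r,\rho)\le\alpha<\bar\alpha$, then $\ln(1/\alpha)\le\ln r$. So (3.5) gives
$$\alpha\rho m\le r\rho\,\alpha_\epsilon(r,\rho)\le\alpha\rho r.$$
Hence $m\le r$, and the system of Proposition 3.5 is of type $(r,\rho)$. □

## 4 Conclusion and future work

For consistent nonnegative problems with cyclic control, a constant relaxation parameter for the closed-form entropy step can be chosen from $r$ and $\rho$ alone. For each fixed $\rho$, the choice $\alpha_0(r,\rho)$ is optimal up to an additive term $o(1/r)$. For matrix scaling, no underrelaxation is needed.

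Three questions remain open.

(i) Theorem 1.3(iv) does not decide whether $\alpha=1$ is safe for $(3,1)$.

(ii) The examples keep $\rho$ fixed. We do not know whether the bound in Corollary 2.5(b) has the correct order when $\rho$ is much larger than $\ln r$.

(iii) We have obtained attracting cycles only for zero-one matrices. The stability of the cycles in Proposition 3.5 is undecided.
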